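# Optional Pólya tree and minimax detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stopping decision of an optional Pólya tree is a test of uniformity against densities that are constant on the parts of a recursive dyadic partition. We determine how many observations this decision requires in dimension $p$ when the partition has at most $s$ parts and the density is bounded by 2 and lies at $L_1$ distance at least $\varepsilon\le 1/2$ from the uniform. On a cube of fixed dimension the order is $\sqrt s\,(\log s)^{(p-1)/2}/\varepsilon^2$. As soon as $p\ge 25\log_2 s$ it is $s\log p/\varepsilon^2$, so that detecting any structure is as hard as estimating the whole density. Suppose further that $s$ and $p/\log s$ tend to infinity, and that the separation is a Kullback–Leibler divergence $\Delta\to0$ with $\log(1/\Delta)=o(\log p)$. Then there is a sharp threshold at $n\sim s\log p/\Delta$, and the posterior stopping probability of the original optional Pólya tree attains it.

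## 1. Introduction

Wong and Ma [21] added two features to the Pólya tree. A region may be stopped and given the uniform distribution, as in Hutter [11], and a region that is not stopped may be divided along any coordinate. Their aim was to learn a partition from high-dimensional data. They proposed to stop whenever the posterior stopping probability exceeds $1/2$. The first decision in this procedure is therefore whether a region contains any structure at all.

One expects this decision to be much cheaper than estimation. On a known partition with $s$ equal parts, estimation to $L_1$ accuracy $\varepsilon$ takes about $s/\varepsilon^2$ observations, while testing uniformity takes about $\sqrt s/\varepsilon^2$ [12, 17]. Gaps of this kind allow one to check a fit against alternatives too complex to estimate, and to construct confidence sets that adapt to the complexity of the truth. It is natural to ask how much of the gap survives when the splitting variables are free, and whether the posterior stopping rule loses anything.

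We show that the gap disappears at a dimension that is only logarithmic in $s$. Let $n^*$ be the number of observations needed to test uniformity against the densities that have at most $s$ parts, are bounded by 2, and lie at $L_1$ distance at least $\varepsilon\le1/2$ from the uniform. Then

$$
n^*\asymp
\begin{cases}
\sqrt s\,(\log s)^{(p-1)/2}/\varepsilon^2 & \text{on the cube, for fixed } p \text{ and large } s,\\[2pt]
s\log p/\varepsilon^2 & \text{on the cube or the } 2^p \text{ table, for all } p\ge25\log_2 s .
\end{cases}
$$

The constants in the second line are absolute, and that order of sample size also suffices to estimate the density.

When $s\to\infty$ and $p/\log s\to\infty$ we find the leading constant as well. Against bounded alternatives at Kullback–Leibler divergence at least $\Delta\to0$, every test is asymptotically powerless with $(1-\gamma)s\log p/\Delta$ observations, for any fixed $\gamma>0$. If also $\log(1/\Delta)=o(\log p)$, the stopping rule of [21] has vanishing errors with $(1+\gamma)s\log p/\Delta$ observations. That rule uses no knowledge of $s$ or $\Delta$.

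The main difficulty is the lower bound. The usual argument for sparse signals hides only the last split on each branch, and it needs $p$ to be at least of order $s$. One can randomize the whole tree instead. But if the probabilities are then perturbed independently, the density leaves a trace in its low-order interactions, and the second moment of the likelihood ratio diverges when $p\asymp\log s$. We remove this trace in every region at once by making the perturbations dependent. The second moment can then be controlled by a recursion of the same form as the one that computes the marginal likelihood in [21].

Section 2 gives this construction. Section 3 contains the main results, Theorems 3–5. Section 4 treats low dimensions and gives consequences for alternate cutting, two-sample comparison and confidence sets. Section 5 concludes.

We close the introduction by discussing earlier work. Estimation rates for partition priors were obtained by Liu and Wong [13] and, for the one-dimensional optional Pólya tree, by Castillo and Randrianarisoa [7]. The closest work on testing is by Diakonikolas, Kane and Peebles [9], who study identity testing for general rectangular histograms. Their bounds are $\sqrt s/\varepsilon^2$ times factors exponential in $p$, and are aimed at fixed dimension. Our low-dimensional lower bound uses their idea of random aspect ratios. They announce the power $p-1$ of $\log s$ in their lower bound. For the class considered here the correct power is $(p-1)/2$, so we give that calculation in full. Bun, Desai and Ferreira Pinto [5] test identity of decision tree distributions, with arbitrary cut points, using $O(s^2\log(ps)/\varepsilon^2)$ observations. Blais, Ferreira Pinto and Harms [4] show that testing is nearly as hard as learning for a different problem, that of deciding whether a Boolean function is a small tree under an arbitrary design.

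The second moment method and its truncated form are standard [1, 6, 12]. Arias-Castro, Candès, Helgason and Zeitouni [3] showed, for paths in a lattice, that a suitably dependent prior can be much harder to detect than the uniform one. Our perturbations are produced by the partial coloring method of discrepancy theory [10, 14, 19], combined with the Gaussian correlation inequality [18].

## 2. Random partitions with hidden contrasts

Let $\Omega$ be the table $\{0,1\}^p$ or the cube $[0,1)^p$, and let $\mu$ be the uniform probability measure. A region is split by fixing one more coordinate in the table, or by bisecting one side in the cube. A region reached by $m$ splits has *level* $m$ and measure $2^{-m}$. Let $\mathcal H_s$ be the set of densities with respect to $\mu$ that are constant on the parts of some recursive partition with at most $s$ parts. Inner products and unmarked norms of functions are those of $L_2(\mu)$, and $\mu(g|A)$ is the average of $g$ over $A$.

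We observe an i.i.d. sample $x_1,\dots,x_n$, and write $E_0$ for expectation under the uniform density. For a set $\mathcal F$ of densities let

$$
\mathcal R_n(\mathcal F)=\inf_\phi\Big\{E_0\phi+\sup_{f\in\mathcal F}E_f(1-\phi)\Big\},
$$

where the infimum is over all tests.

**Definition 1.** The number $n^*(s,p,\varepsilon)$ is the smallest $n$ for which
$$\mathcal R_n(\{f\in\mathcal H_s: f\le2,\ \|f-1\|_1\ge\varepsilon\})\le1/3 .$$

Let $f$ be a random density, let $f'$ be an independent copy, and put $\mathcal L=E\prod_i f(x_i)$. We use the standard bounds

$$
\mathcal R_n(\mathcal F)\ge1-P(f\notin\mathcal F)-\tfrac12E_0|\mathcal L-1|,
\qquad
E_0\mathcal L^2\le E\,e^{n\langle f-1,f'-1\rangle}. \tag{2.1}
$$

We now construct the random partition. Let $z_j=\pm1$ encode the first binary digit of the $j$th coordinate. Under $\mu$ these are independent fair signs. Fix integers $k\ge0$, $1\le H\le k+1$, $R\ge24$ and $r\ge1$, with $r\ge R$ if $H>1$. Take disjoint sets of coordinates $G_0,\dots,G_k$, called *pools*, of sizes

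$$
r_h=r\quad(h<H),\qquad r_h=R\quad(h\ge H).
$$

A *region of height $h$* is a set obtained by fixing one sign from each of $G_{h+1},\dots,G_k$. Thus $\Omega$ has height $k$.

To grow a random tree from a region $A$ of height $h$, draw $J(A)$ uniformly from $G_h$. If $J(A)=j$, split $A$ into $A^j_\pm=A\cap\{z_j=\pm1\}$, and continue independently in the two halves. Stop after the regions of height 0 have been split. The regions that are split are the *nodes* of the tree. For a set $I$ of nodes, let $v(I)$ be the number of nodes that belong to $I$ or are ancestors of a member of $I$.

The first result bounds products over a random tree by their linear terms, provided that the linear terms are small from every starting region.

**Theorem 1.** *Let $w(B,j)\ge0$ be weights and let $\Lambda\ge1$. Put $M(A)=E\sum_B w(B,J(B))$, where the sum is over the nodes of a tree grown from $A$. Suppose that $\Lambda^{h+1}M(A)\le\delta_h$ for every region $A$ of every height $h$, and that $\sum_h\delta_h\le1/6$. Then, for a tree grown from $\Omega$,*

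$$
E\sum_{I\ne\varnothing}\Lambda^{v(I)}\prod_{B\in I}w(B,J(B))\le2\delta_k .
$$

*In particular, if $\Lambda=1$, then $E\prod_B\{1+w(B,J(B))\}\le1+2\delta_k$.*

**Proof.** Let $\psi(A)$ be the expectation in the display for a tree grown from $A$. Set $\psi=M=0$ below height 0. Conditioning on the first split gives

$$
\psi(A)=\frac{\Lambda}{r_h}\sum_{j\in G_h}\Big[\{1+w(A,j)\}\{1+\psi(A^j_+)\}\{1+\psi(A^j_-)\}-1\Big],
$$

$$
M(A)=\frac1{r_h}\sum_{j\in G_h}\big[w(A,j)+M(A^j_+)+M(A^j_-)\big].
$$

Let $c_h=\prod_{i<h}(1+2\delta_i)^2\le e^{2/3}<2$. We claim that $\psi(A)\le c_h\Lambda^{h+1}M(A)$. This is an equality at height 0. If it holds at height $h-1$, then $\psi(A^j_\pm)\le2\delta_{h-1}$. The bracket in the first recursion is then at most

$$
(1+2\delta_{h-1})^2\{w(A,j)+\psi(A^j_+)+\psi(A^j_-)\}.
$$

The claim at height $h$ follows from the second recursion. Finally take $A=\Omega$. $\square$

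Next we put a density on a tree $T$ grown from $\Omega$. Given *contrasts* $a=(a_B)$, indexed by the nodes of height less than $H$, and $\tau>0$, define

$$
g_l=\sum_{B\text{ of height }l}a_B1_Bz_{J(B)},\qquad
f_{T,a}=1+\tau\sum_{l<H}2^{-l/2}g_l .
$$

For any region $B$ of height $l<H$, not necessarily a node of $T$, and any $j\in G_l$, let

$$
u(B,j)=\mu(g_lz_j|B)=\sum_{B^\circ:\,J(B^\circ)=j}\mu(B^\circ|B)\,a_{B^\circ}. \tag{2.2}
$$

The sum is over the nodes $B^\circ$ of $T$ of height $l$. Set $u=0$ at heights $H$ and above. If all $|a_B|\le1$, then $|u|\le1$.

Consider a second pair $(T',a')$. The functions $g_l$ and $g'_{l'}$ are orthogonal when $l\ne l'$, because the sign from the lower pool averages to zero. Hence

$$
n\langle f_{T,a}-1,f_{T',a'}-1\rangle=\sigma\sum_{B\in T'}a'_B\,u(B,J'(B)),
\qquad \sigma=n\tau^22^{-k}. \tag{2.3}
$$

In view of Theorem 1, we need to control

$$
M_q(A)=E\sum_B|u(B,J'(B))|^q .
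$$

Here $(T,a)$ is fixed, and the sum is over the nodes of a fresh tree grown from $A$. For $H=1$ and independent contrasts $\pm1$, formula (2.4) below shows that $M_2(\Omega)$ has mean $r^{-1}(1+1/R)^k$. This is the divergence mentioned in the introduction. The next theorem turns this exponential growth into exponential decay.

**Theorem 2.** *Let $q\ge2$ and $0<\eta<1$, and put*
$$b_h=(h+1)(0.99)^{h/5},\qquad \zeta=2/R+2^{1-q/2}.$$
*There is a constant $D=D(H,R,q,\eta)$ with the following property. For every tree $T$ and every set $\mathcal N$ of its nodes of height less than $H$, there is a random vector $a$, vanishing outside $\mathcal N$, such that:*

1. *$|a_B|\le1$ for all $B$, and $E\sum_{B\in\mathcal N}(1-a_B^2)\le\eta2^k$;*
2. *$E\exp(\sum_B y_Ba_B)\le\exp(D\sum_B y_B^2)$ for every vector $y$;*
3. *with probability one, every region $A$ of every height $h$ satisfies*
$$
M_2(A)\le Dr^{-4/5}b_h,\qquad M_q(A)\le Dr^{-1}\zeta^h .
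$$

**Proof.** *Step 1: reduction to the nodes of $T$.* Let $A$ have height $h$, and let $C$ fix one sign from each of $G_{l+1},\dots,G_h$. The pools above $h$ are independent of the others, so

$$
u(A\cap C,j)=\sum_{A^\circ}\mu(A^\circ|A)\,u(A^\circ\cap C,j),
$$

where $A^\circ$ runs over the nodes of $T$ of height $h$. By convexity, $M_q(A)\le\max_{A^\circ}M_q(A^\circ)$, and likewise for $M_2$. It therefore suffices to prove property 3 when $A$ is a node of $T$.

*Step 2: expansion of $M_2$.* A *type* at height $h$ is a nonempty set $L\subset\{0,\dots,h\}$ whose minimum $l$ is less than $H$. A set $S$ of coordinates has type $L$ if it consists of one element of $G_i$ for each $i\in L$. There are $r_L=\prod_{i\in L}r_i$ such sets. Put

$$
y_{A,S}=2^{(h-l)/2}\,\mu\Big(g_l\prod_{j\in S}z_j\,\Big|\,A\Big).
$$

A node of height $l$ in the fresh tree has density $\prod_{i=l+1}^h(1+e_iz_{j_i})$ relative to $\mu(\cdot|A)$, where $e_i=\pm1$. For each sign sequence $(e_i)$, the variables $j_l,\dots,j_h$ on that branch are independent and uniform on their pools. Expanding the product and summing $u^2$ over the sign sequences gives

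$$
M_2(A)=\sum_L\frac1{r_L}\sum_{S\text{ of type }L}y_{A,S}^2 . \tag{2.4}
$$

Each $y_{A,S}$ is a linear form in $a$. Fix $L$. Each of the $2^{h-l}$ contrasts of height $l$ within $A$ occurs in exactly one of these forms, namely the one for which $S$ consists of the variables used on its branch at the heights in $L$. Its coefficient there is $\pm2^{(l-h)/2}$. Thus the squared coefficients of all the forms of type $L$ add up to one.

*Step 3: linear constraints.* Put $\eta_0=\eta/8$ and $\beta=\eta_02^{-H-1}$. Let $d$ be the number of elements of $L$ that are at least $H$. At most $2^H\binom hd$ types have a given $d$, and $r_L\ge rR^d$. Call $L$ *small* if

$$
r_L\binom hd\le\frac{\beta2^h}{(h+1)^3}.
$$

Let $V$ be the space of vectors $a$ for which $y_{A,S}=0$ at every node $A$ and for every $S$ of small type. The number of these constraints is at most

$$
\sum_h2^{k-h}\cdot(h+1)2^H\frac{\beta2^h}{(h+1)^3}\le\eta_02^k . \tag{2.5}
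$$

Let $\xi$ be a standard Gaussian vector on any subspace of $V$, and use it in place of $a$. Its covariance is at most the identity. By (2.4), the mean of $M_2(A)$ is at most the sum of $1/r_L$ over the types that are not small. For each such type,

$$
\frac1{r_L}\le(rR^d)^{-4/5}\Big\{\binom hd\frac{(h+1)^3}{\beta2^h}\Big\}^{1/5}.
$$

Moreover,

$$
\sum_d\binom hd^{6/5}R^{-4d/5}\le\Big\{\sum_d\binom hdR^{-2d/3}\Big\}^{6/5}=(1+R^{-2/3})^{6h/5},
$$

and $(1+24^{-2/3})^6<1.98$. Hence

$$
E\,M_2(A)\le2^H\beta^{-1/5}r^{-4/5}b_h . \tag{2.6}
$$

*Step 4: the mean of $M_q$.* By (2.2), $u(B,j)$ is now a centered Gaussian variable with variance at most $\sum\mu(B^\circ|B)^2$. Jensen's inequality gives

$$
E|u(B,j)|^q\le C_q\sum_{B^\circ:\,J(B^\circ)=j}\mu(B^\circ|B)^{1+q/2}.
$$

Fix $B^\circ\subset A$ of height $l$, and let $B$ be a uniformly chosen node of height $l$ in the fresh tree. Then $\mu(B^\circ|B)$ is a product of independent factors, one for each $i=l+1,\dots,h$. The $i$th factor equals 1 with probability $1/(2r_i)\le1/(2R)$, and is at most $1/2$ otherwise. Independently, $J'(B)=J(B^\circ)$ with probability $1/r$. There are $4^{h-l}$ pairs $(B^\circ,B)$, so

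$$
E\,M_q(A)\le C_qr^{-1}\sum_{l<H,\ l\le h}\zeta^{h-l}\le C(H,R,q)\,r^{-1}\zeta^h . \tag{2.7}
$$

*Step 5: conditioning.* Let $K$ be the set of vectors such that all coordinates are at most 3 in absolute value and, at every node $A$, both $M_2(A)$ and $M_q(A)$ are at most 100 times the bounds in (2.6) and (2.7). This is an intersection of fewer than $6\cdot2^k$ symmetric closed convex sets. Each contains $\xi$ with probability at least $0.99$.

The Gaussian correlation inequality [18] states that a centered Gaussian measure gives an intersection of symmetric closed convex sets at least the product of their measures. Therefore $P(\xi\in K)\ge e^{-2^k}$.

Let $\tilde\xi$ have the law of $\xi$ given $\xi\in K$. This law is symmetric. By Anderson's inequality [2], translating a symmetric convex set cannot increase its centered Gaussian measure. If $\bar y$ is the projection of $y$ on the subspace, it follows that

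$$
Ee^{y\cdot\tilde\xi}=e^{|\bar y|^2/2}\,\frac{P(\xi+\bar y\in K)}{P(\xi\in K)}\le e^{|y|^2/2}. \tag{2.8}
$$

Suppose the subspace has dimension $m\ge\eta_02^k$. Then $P(|\xi|^2\le cm)\le(ec)^{m/2}\le\frac12e^{-2^k}$ for a small $c=c(\eta_0)>0$. In this case

$$
E|\tilde\xi|^2\ge c\eta_02^{k-1}. \tag{2.9}
$$

*Step 6: iteration.* Start from $a=0$. Call $B\in\mathcal N$ *free* if $|a_B|\le1-\eta_0$. At each step draw $\tilde\xi$ as above, on the subspace of vectors in $V$ supported on the free nodes, and add $\eta_0\tilde\xi/3$ to $a$. The coordinates stay in $[-1,1]$, the subspaces decrease, and $a$ is a martingale.

Since $|a|^2\le2^{k+1}$, orthogonality of the increments and (2.9) show that after $t_0=t_0(\eta_0)$ steps the subspace has dimension below $\eta_02^k$ with probability at least $1-\eta_0$. On that event at most $2\eta_02^k$ nodes are free, by (2.5). Every other node of $\mathcal N$ has $1-a_B^2\le2\eta_0$. Hence

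$$
E\sum_{B\in\mathcal N}(1-a_B^2)\le\eta_02^{k+1}+2\eta_02^k+2\eta_02^{k+1}=\eta2^k .
$$

Property 2 follows by applying (2.8) $t_0$ times. Property 3 holds because $a\in(t_0\eta_0/3)K$. $\square$

We record one consequence of properties 1 and 2. For every vector $y$ and every $\nu\ge1$,

$$
\Big\{E\exp\Big(\sum_By_Ba_B\Big)\Big\}^\nu
\le\prod_{|y_B|\le1}e^{\nu Dy_B^2}\prod_{|y_B|>1}e^{\nu|y_B|}
\le\prod_B\big\{1+y_B^2e^{\nu(D+|y_B|)}\big\}. \tag{2.10}
$$

## 3. The stopping decision in high dimension

Our first main result says that detection and estimation have the same cost.

**Theorem 3.** *There are absolute constants $c,C>0$ such that, on the table or the cube, for all $s\ge2$, $p\ge25\log_2s$ and $0<\varepsilon\le1/2$,*

$$
c\,\frac{s\log p}{\varepsilon^2}\le n^*(s,p,\varepsilon)\le C\,\frac{s\log p}{\varepsilon^2}.
$$

*If $n\le cs\log p/\varepsilon^2$, the risk in Definition 1 is at least $0.9$. If $n\ge Cs\log p/\varepsilon^2$, there is an estimator with $E_f\|\hat f-f\|_1\le\varepsilon/12$ for every $f\in\mathcal H_s$, bounded by 2 or not.*

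**Proof.** Choose $k$ with $2^{k+1}\le s<2^{k+2}$. Take $H=1$, $R=24$ and $r=p-24k$. Then $r\ge p/25\ge1$, so $2r\ge p^{1/5}$.

Grow $T$ from $\Omega$. Draw $a$ from Theorem 2 with $q=2$, $\eta=1/200$ and $\mathcal N$ the set of all nodes of height 0. With $\tau=2\varepsilon$, the function $f_{T,a}$ belongs to $\mathcal H_s$ and is bounded by 2. By Markov's inequality, with probability at least $0.99$,

$$
\|f_{T,a}-1\|_1\ge2\varepsilon\,2^{-k}\sum_Ba_B^2\ge\varepsilon .
$$

Let $n\le cs\log p/\varepsilon^2$. Then $\sigma\le80c\log(2r)$. Fix $(T,a)$ and average over an independent copy $(T',a')$. By (2.3) and (2.10),

$$
E\,e^{n\langle f_{T,a}-1,f_{T',a'}-1\rangle}\le E\prod_{B\in T'}\{1+w(B,J'(B))\},
\qquad w=\sigma^2e^{D+\sigma}u^2 .
$$

By property 3 we may take $\Lambda=1$ and $\delta_h=D\sigma^2e^{D+\sigma}r^{-4/5}b_h$ in Theorem 1. The sequence $b_h$ is summable. For a small absolute constant $c$ we therefore have $\sum_h\delta_h\le1/200$ for all $r\ge1$. This gives $E_0\mathcal L^2\le1.01$, and (2.1) shows that the risk is at least $1-0.01-0.05$.

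The upper bound is standard. There are at most $N=(4p)^s$ recursive partitions with at most $s$ parts. Fit a histogram on each from one half of the sample. On the true partition the expected $L_1$ error is $O(\sqrt{s/n})$.

Use the other half to select among these histograms by minimum distance. By [8, Theorem 6.3], the selected density has $L_1$ error at most three times the best error, plus four times the largest deviation of the empirical measure over the sets on which one candidate exceeds another. There are at most $N^2$ such sets, so Hoeffding's inequality bounds the expected deviation by $O(\sqrt{s\log p/n})$. This proves the claim about estimation. The test that rejects when $\|\hat f-1\|_1\ge\varepsilon/2$ then has both errors at most $1/6$. $\square$

To find the leading constant we measure separation by divergence. Let

$$
\mathcal F(s,\Delta)=\Big\{f\in\mathcal H_s: f\le2,\ \int f\log f\,d\mu\ge\Delta\Big\}.
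$$

In the next two theorems, limits are taken along any sequence of values $(n,s,p,\Delta)$, on the table or the cube.

**Theorem 4.** *Suppose that $s\to\infty$, $p/\log s\to\infty$ and $\Delta\to0$. If*
$$\limsup\frac{n\Delta}{s\log p}<1,$$
*then $\mathcal R_n(\mathcal F(s,\Delta))\to1$.*

**Proof.** Fix $\gamma\in(0,1)$ such that $n\Delta\le(1-\gamma)s\log p$ eventually. Choose $H$ with $2^{-H}\le\gamma/16$, and any $\eta>0$ with $\sqrt\eta\le\gamma/16$. Put

$$
\theta=\gamma/8,\qquad \kappa=\theta^{-1}\log16,\qquad \Lambda=e^{2\kappa}.
$$

Choose $R\ge24$ and $q$ so large that $\Lambda\zeta\le1/2$. These constants, and hence $D$, stay fixed. Let $2^k<s\le2^{k+1}$ and $r=\lfloor p/(2H)\rfloor$. Eventually $r\ge R$ and $Hr+Rk\le p$, so the pools exist.

*Step 1: the prior.* Grow $T$ from $\Omega$. Let $\mathcal N$ consist of the leftmost $\lfloor(s-k)/2^H\rfloor$ nodes of height $H-1$, together with all nodes below them. The rest of $\Omega$ is a union of at most $k$ nodes. Thus every density with contrasts in $\mathcal N$ belongs to $\mathcal H_s$, while $|\mathcal N|\ge(1-\gamma/16-o(1))s$.

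Draw $a$ from Theorem 2, and let $f=f_{T,a}$ with $\tau^2=(2+\gamma)2^k\Delta/s$. Then

$$
\|f-1\|_\infty\le4\tau\to0,\qquad \sigma\le(2-\gamma)\log p .
$$

With probability at least $1-\sqrt\eta$ we have $\sum a_B^2\ge(1-\gamma/4)s$. On that event

$$
\int f\log f\,d\mu=\{\tfrac12+O(\tau)\}\,\tau^22^{-k}\sum_Ba_B^2\ge\Delta
$$

eventually. Hence $P(f\notin\mathcal F(s,\Delta))\le\sqrt\eta$.

*Step 2: truncation.* Write $g=f-1$. For $I\subset\mathcal N$, let $g_I$ be the sum of the terms of $g$ that belong to nodes in $I$. These terms are orthogonal and have mean zero under $\mu$, so

$$
E_fg_I(x_1)=\|g_I\|^2\le\sigma|I|/n,\qquad \|g_I\|_\infty\le4\tau .
$$

Let $\mathcal E_{T,a}$ be the event that, for all $I\subset\mathcal N$,

$$
\sum_ig_I(x_i)-n\|g_I\|^2\le\theta\sigma|I|+\kappa\,v(I). \tag{3.1}
$$

For small $\tau$, the logarithm of the moment generating function of the left side at $\theta$ is at most $\theta^2\sigma|I|$ under $f$. So (3.1) fails for a given $I$ with probability at most $16^{-v(I)}$. At most $8^v$ sets $I$ have $v(I)=v$, and every nonempty $I$ has $v(I)\ge k-H+2$. Thus $P_f(\mathcal E_{T,a})\to1$ uniformly in $(T,a)$.

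Put $\tilde{\mathcal L}=E[1_{\mathcal E_{T,a}}\prod_if(x_i)]$. Then $\tilde{\mathcal L}\le\mathcal L$ and $E_0\tilde{\mathcal L}\to1$.

*Step 3: a pair of alternatives.* Put $\nu=1+1/\theta$, the exponent conjugate to $1+\theta$. Fix $(T,a)$ and a second pair $(T',a')$, and abbreviate $u_B=u(B,J'(B))$ for $B\in T'$. Let

$$
I=\{B\in\mathcal N':|u_B|>1/(4\nu)\}.
$$

This set does not depend on $a'$. By (3.1),

$$
1_{\mathcal E_{T',a'}}\le\exp\Big\{-\sum_ig'_I(x_i)+n\|g'_I\|^2+\theta\sigma|I|+\kappa v(I)\Big\}.
$$

Taylor expansion gives

$$
\int ff'e^{-g'_I}d\mu
=1+\langle g,g'-g'_I\rangle-\{\tfrac12+O(\tau)\}\|g'_I\|^2-\int gg'g'_I\,d\mu .
$$

The last integral is at most $16\tau^2\|g'_I\|_1\le16\cdot2^{H/2}\tau\sigma|I|/n$ in absolute value. Combining these bounds with (2.3),

$$
E_0\Big[1_{\mathcal E_{T',a'}}\prod_if(x_i)f'(x_i)\Big]
\le\exp\Big\{\sigma\sum_{B\in\mathcal N'\setminus I}a'_Bu_B+\big(\tfrac12+\theta+O(\tau)\big)\sigma|I|+\kappa v(I)\Big\}.
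$$

Eventually $(\frac12+\theta+O(\tau))\sigma\le(1-2\theta)\log p$. The average of the right side over $a'$ is therefore at most $YZ$, where

$$
Y=E_{a'}\exp\Big(\sigma\sum_{B\in\mathcal N'\setminus I}a'_Bu_B\Big),\qquad
Z=p^{(1-2\theta)|I|}e^{\kappa v(I)} .
$$

*Step 4: averaging over $T'$.* On $\mathcal N'\setminus I$ we have $\nu\sigma|u_B|\le\frac12\log p$. By (2.10),

$$
Y^\nu\le\prod_{B\in T'}\big(1+\sigma^2e^{\nu D}p^{1/2}u_B^2\big).
$$

Since $\sigma^2p^{1/2}r^{-4/5}\to0$, the bound on $M_2$ and Theorem 1 give $EY^\nu\le1+o(1)$.

For $Z$, use the weights $w=p^{1-\theta}(4\nu|u|)^q$, which exceed $p^{1-\theta}$ on $I$. Then

$$
Z^{1+\theta}\le p^{(1-\theta)|I|}\Lambda^{v(I)}
\le1+\sum_{I'\ne\varnothing}\Lambda^{v(I')}\prod_{B\in I'}w(B,J'(B)).
$$

For these weights the bound on $M_q$ gives

$$
\Lambda^{h+1}M(A)\le\Lambda D(4\nu)^qp^{1-\theta}r^{-1}2^{-h}=o(1)\,2^{-h}.
$$

Theorem 1 yields $EZ^{1+\theta}\le1+o(1)$.

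By Hölder's inequality, $E(YZ)\le1+o(1)$ uniformly in $(T,a)$. Thus $E_0\tilde{\mathcal L}^2\le1+o(1)$, and hence $E_0|\mathcal L-1|\to0$. By (2.1), the lower limit of the risk is at least $1-\sqrt\eta$. Since $\eta$ was arbitrary, the proof is complete. $\square$

We now turn to the optional Pólya tree of [21, Examples 3 and 4]. A divisible region stops with a fixed probability $\rho\in(0,1)$. Otherwise one of its available coordinates is chosen uniformly, and its mass is divided by a Beta$(\frac12,\frac12)$ variable. Let $\Phi$ be the marginal density of the sample with respect to $\mu^n$. The posterior probability of stopping at $\Omega$ is $\rho(\Omega|\mathbf x)=\rho/\Phi$.

**Theorem 5.** *Suppose that $p\to\infty$, $s\ge2$, $0<\Delta\le1$ and $\log(1/\Delta)=o(\log p)$. If*
$$\liminf\frac{n\Delta}{s\log p}>1,$$
*then $\rho(\Omega|\mathbf x)\to1$ in probability under the uniform density, and $\rho(\Omega|\mathbf x)\to0$ in probability uniformly over $\mathcal F(s,\Delta)$.*

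**Proof.** Write $\Phi=\rho+(1-\rho)p^{-1}\sum_j\Phi_j$, where $\Phi_j$ is the marginal density given a first split along $j$. Let $\mathcal D_j$ be the event that the proportion of observations with $z_j=1$ is within $\sqrt{\log p/n}$ of $1/2$. Under the uniform density all these events hold with probability at least $1-2/p$, by Hoeffding's inequality.

The number $E_0(\Phi_j1_{\mathcal D_j})$ is the probability of $\mathcal D_j$ under $\Phi_j$, and it does not depend on $j$. It tends to zero, because the proportion converges in law to Beta$(\frac12,\frac12)$ and $\log p/n\to0$. Thus $\Phi\to\rho$ in probability, which is the first claim.

Now let $f\in\mathcal F(s,\Delta)$, and fix a tree that represents it. This tree has prior probability at least $\{\rho(1-\rho)/p\}^s$. The Beta$(\frac12,\frac12)$ marginal probability of a binary sequence of length $m\ge1$ is at least $1/(2\sqrt m)$ times its maximized Bernoulli likelihood [20, Lemma 1]. Therefore

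$$
\log\Phi\ge\sum_i\log f(x_i)-s\log p-C_\rho s-\sum_A\log\{1+n(A)\}, \tag{3.2}
$$

where $A$ runs over the regions split by the tree, and $n(A)$ is the number of observations in $A$.

The $i$th largest of these regions has measure at most $2/i$, and so has probability at most $4/i$. By Jensen's inequality, the mean of the last sum in (3.2) is at most

$$
\sum_{i\le s}\log(1+4n/i)\le s\log\{e(1+4n/s)\}.
$$

This is $o(n\Delta)$. Indeed, if $y=n\Delta/(s\log p)\ge1$, then
$$\log(n/s)=\log y+\log\log p+\log(1/\Delta)=o(y\log p).$$

Let $\Delta_f=\int f\log f\,d\mu\ge\Delta$. The first sum in (3.2) has mean $n\Delta_f\to\infty$. Its variance is $O(n\Delta_f)$, since $t\log^2t\le C(t\log t-t+1)$ on $[0,2]$. Hence

$$
\log\Phi\ge\{1-o_P(1)\}\,n\Delta_f-s\log p\to\infty
$$

in probability, uniformly in $f$. $\square$

Where both theorems apply, the rule that stops when $\rho(\Omega|\mathbf x)>1/2$ attains the minimax detection boundary, including its constant. The price of $\log p$ that the prior charges for each choice of splitting variable cannot be reduced by any procedure.

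## 4. Low dimension and further consequences

### 4.1. The cube in low dimension

In low dimension all partitions of a given depth fit inside a fairly small linear space, and a quadratic test can exploit this.

**Theorem 6.** *Let $\Omega$ be the cube. There is an absolute constant $C$ such that, for $1\le p\le\frac16\log_2s$ and $0<\varepsilon\le1/2$,*

$$
C^{-p}\le\frac{\varepsilon^2\,n^*(s,p,\varepsilon)}{\sqrt s\,\{(\log s)/p\}^{(p-1)/2}}\le C^p .
$$

**Proof.** For the upper bound let $k=\lceil\log_2s\rceil$. The indicators of the regions of level at most $m$ span a space of dimension at most

$$
N_m=2^m\binom{m+p-1}{p-1}.
$$

Let $K_m$ be the kernel of the orthogonal projection on the mean-zero functions in this space, and let $S_m$ be the squared norm of the projection of $f-1$. Put $U_m=\sum_{i\ne j}K_m(x_i,x_j)$. For $f\le2$, the variance formula for $U$-statistics gives

$$
E_fU_m=n(n-1)S_m,\qquad \operatorname{Var}_fU_m\le8n^2N_m+8n^3S_m . \tag{4.1}
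$$

Under the uniform density the mean is zero and the variance is at most $2n^2N_m$. Reject if $U_{k+i}>10(i+1)n\sqrt{N_{k+i}}$ for some $i\ge0$. By Chebyshev's inequality, the level is below $0.04$.

Let $f$ be an alternative. Write $\varepsilon_0$ for the integral of $|f-1|$ over its parts of level at most $k$, and $\varepsilon_i$, $i\ge1$, for the integral over its parts of level $k+i$. The parts counted in $\varepsilon_i$ have total measure at most $2^{-i}$. Hence $S_{k+i}\ge2^i\varepsilon_i^2$ by the Cauchy–Schwarz inequality.

Some $i$ has $\varepsilon_i\ge(1-2^{-1/8})2^{-i/8}\varepsilon$, and for this $i$ we get $S_{k+i}\ge c\,2^{3i/4}\varepsilon^2$. Since $p\le k/6$, we also have $\sqrt{N_{k+i}}\le2^{5i/8}\sqrt{N_k}$. By (4.1) and Chebyshev's inequality, the power exceeds $0.9$ once $n\ge C\sqrt{N_k}/\varepsilon^2$. Finally, $N_k\le C^ps(k/p)^{p-1}$.

For the lower bound let $k=\lfloor\log_2s\rfloor$ and $\ell=\lfloor k/2\rfloor$. Cut the cube into $2^{k-\ell}$ equal slabs along the first coordinate. In each slab, independently, choose positive integers $d_1,\dots,d_p$ with sum $\ell$, uniformly among the $W=\binom{\ell-1}{p-1}$ possibilities. Cut the $j$th side of the slab into $2^{d_j-1}$ equal pieces. This gives $t=2^{\ell-p}$ boxes per slab and $m=2^{k-p}$ boxes in all.

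On each box, let $g$ be an independent fair sign times the product of the $p$ Haar functions of its sides, taken with values $\pm1$. Then $f=1+\varepsilon g$ is an alternative as in Definition 1. Different choices of $(d_j)$ in a slab give orthogonal functions. With $y=n\varepsilon^2/m$, (2.1) yields

$$
E_0\mathcal L^2\le\Big\{1+\frac{(\cosh y)^t-1}{W}\Big\}^{m/t}.
$$

Suppose $n\varepsilon^2\le\sqrt{mW}/10$. Then $ty^2\le1/100$, because $W\le2^{k-\ell}$. The right side is therefore at most $e^{my^2/W}\le e^{1/100}$, and the risk exceeds $1/3$. Since $W\ge(\ell/p)^{p-1}$, the lower bound follows. $\square$

The number $n^*$ is nondecreasing in $p$, since an alternative may ignore some coordinates. For fixed $\varepsilon$ and $s\to\infty$, Theorem 6 therefore shows that $n^*=s^{1/2+o(1)}$ on the cube if and only if $p=o(\log s)$.

### 4.2. Examples

**Example 1** (Alternate cutting). Suppose the coordinates must be split in a predetermined order, as in [21, Example 5]. The first half of the preceding proof then applies with $N_m=2^m$, and $C\sqrt s/\varepsilon^2$ observations suffice in every dimension. The increase to $s\log p/\varepsilon^2$ is thus caused entirely by the free choice of splitting variables.

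**Example 2** (Two samples). Consider testing whether two unknown densities in $\mathcal H_s$ are equal or lie at $L_1$ distance at least $\varepsilon\le1/2$. This kind of comparison motivates the coupled trees of Ma and Wong [15]. For $p\ge25\log_2s$, the required common sample size has order $s\log p/\varepsilon^2$. The upper bound follows by estimating both densities as in Theorem 3. The lower bound follows because one of them may be uniform, and a uniform sample can be simulated.

**Example 3** (Confidence sets). Let $p\ge25\log_2s$, and suppose a random set of densities covers every $f\in\mathcal H_s$ bounded by 2 with probability at least $0.9$. With $c$ from Theorem 3, put

$$
\varepsilon=\min\big\{1/2,\sqrt{cs\log p/n}\big\}.
$$

Reject uniformity when the set contains a density at $L_1$ distance at least $\varepsilon$ from 1. This test has type II error at most $0.1$. By Theorem 3, it must reject with probability at least $0.8$ under the uniform density. The set therefore has diameter at least $\varepsilon$ with probability at least $0.7$, even though the truth has a single part.

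So no confidence set or credible set with this coverage can improve on the worst-case order of error, even at the simplest density. This reduction is familiar from sparse regression [16].

## 5. Concluding remarks

We have determined the order of the sample size needed to decide whether to stop, for fixed dimension and for all $p\ge25\log_2s$. In the second range the decision is as costly as learning the density. Under the conditions of Theorems 4 and 5, the optional Pólya tree makes it with asymptotically the fewest possible observations.

The exact value of $p/\log_2s$ at which the square root advantage is completely lost remains open. For tables it lies between 2 and 25, because the quadratic test on all $2^p$ cells needs only $O(2^{p/2}/\varepsilon^2)$ observations. For the cube it lies between $1/6$ and 25, because $\sqrt{N_k}=O(s^{0.85})$ throughout the range of Theorem 6. We also do not know the exact power of $s$ when $p/\log_2s$ tends to a positive constant below this value.
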